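\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{Lemma}[definition]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\inj}{\operatorname{inj}}
\newcommand{\cyc}{\operatorname{cyc}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\qq}{\mathsf{q}}

\title{Beyond Quasi Markov Chain Monte Carlo:\\ High-Dimensional Logistic Regression Faster than by Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Markov chains driven by quasi-Monte Carlo numbers have been observed to reach a mean squared error close to $n^{-2}$ in Bayesian logistic regression. We ask whether this rate survives when the dimension $d$ is large and only polynomial factors in $d$ are tolerated. We consider the well-specified model with $m$ observations and Gaussian covariates. We first prove that for $m=d^{\gamma}$, $1\le\gamma<2$, no weighted sample of $n$ points reproduces the predictive probabilities at a rate better than $n^{-(2\gamma-1)}$, however it is generated. The rate $n^{-2}$ is therefore impossible by sampling for $\gamma<3/2$, and the Monte Carlo exponent is optimal for $m=d^{1+o(1)}$. Our main result is that the problem itself admits a much faster rate. As soon as $m/d$ exceeds a power of $\log(m/\varepsilon)$, predictive probabilities and the posterior mean can be computed to accuracy $\varepsilon$ with $\mathrm{poly}(m)\,\varepsilon^{-2/3-\eta}$ operations, for any $\eta>0$. This is a mean squared error close to $n^{-3}$ in the work $n$. The algorithm takes one posterior draw, integrates out the noise of a Langevin diffusion expanded around it, and evaluates only the part of the expansion that has small treewidth.
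\end{abstract}

\section{Introduction}

A posterior expectation is usually computed as a weighted average over $n$ simulated points. When these come from Markov chain Monte Carlo (MCMC), the mean squared error (MSE) decays like $n^{-1}$, and for well-conditioned log-concave posteriors a point costs polynomially many operations in the dimension $d$ \cite{DCWY}. Quasi-Monte Carlo (QMC) improves the rate to nearly $n^{-2}$, but without further structure this is only guaranteed once $n$ is exponential in $d$. One combines the two in the hope of obtaining the rate of QMC with the dimension dependence of MCMC.

Consistency of chains driven by completely uniformly distributed (CUD) numbers was shown in \cite{OT} for finite and in \cite{CDO} for continuous state spaces. Discrepancy bounds are given in \cite{DRZ}, and improved rates under contraction assumptions in \cite{Chen,Liu}. For recent developments see \cite{DH,DDPZ} and the survey \cite{Owen}. The improved rates in this literature are asymptotic in $n$ for fixed $d$.

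Schwedes and Calderhead \cite{SC} drive the multiple proposal sampler of \cite{Cal} with CUD numbers and give every proposal a weight. Their main benchmark is Bayesian logistic regression with $d\le25$. They observe rates that approach $n^{-2}$, with gains that shrink as $d$ grows. They ask for a theory of this rate, and suggest that suitable driving sequences could carry it to high dimensions.

In this work we settle whether the rate $n^{-2}$ can be attained for this model in high dimensions, in the case of Gaussian covariates. We tolerate any polynomial factor in $d$ and in the number $m$ of observations, provided that its degree does not depend on the accuracy. The answer has two parts, summarised in Table \ref{tab}. For $m=d^\gamma$ with $\gamma<3/2$, no choice of driving sequence, proposal kernel or weights attains the rate $n^{-2}$. On the other hand, an algorithm that does not represent the posterior by points attains nearly $n^{-3}$ whenever $m$ exceeds $d$ by a polylogarithmic factor. We know of no earlier proof that every sampling method has a suboptimal convergence exponent for a standard dense high-dimensional posterior. The results concern rates; the constants are far too large for practical use.

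\begin{table}[h]
\centering
\caption{MSE for predictive probabilities, up to polynomial factors in $d$, when $m=d^{\gamma+o(1)}$ with $1\le\gamma<2$ and $m/d$ is at least polylogarithmic}
\label{tab}
\begin{tabular}{@{}lll@{}}\toprule
Method & Rate in the work $n$ & Reference\\\midrule
Independent posterior draws & $n^{-1}$ & classical\\
Any weighted sample & at best $n^{-(2\gamma-1)}$ & Theorem \ref{thm:lower}\\
Algorithm \ref{alg} & $n^{-3+\eta}$, any $\eta>0$ & Theorem \ref{thm:main}\\\bottomrule
\end{tabular}
\end{table}

The closest work outside sampling is on Laplace expansions in growing dimension, which go back to \cite{SM}. In \cite{KK} the expansion of any fixed order $L$ is shown to have error $O(d^{L+1}/m^L)$, under operator norm bounds on the derivatives of the log-posterior. If its coefficients are evaluated from the full derivative tensors, the exponent of $1/\varepsilon$ in the cost is unbounded as $\gamma\downarrow1$. Costs below that of sampling have been obtained for sparse spin systems in \cite{AFFGW}, and for Gaussian averages of wide random networks in \cite{Wu}.

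Several of our tools are borrowed. The tree expansion of a Langevin diffusion is that of Parisi and Wu \cite{PW}, and exchanging a posterior draw for the true parameter is the Nishimori identity \cite{ZK}. That cycles make a polynomial in a random matrix small underlies the analysis of message passing in \cite{BLM,JP}. The relation between injective and unrestricted sums over graph labellings is classical, see \cite{CDM}, as is evaluation by treewidth \cite{MS}. The step that gives the rate is to invert this relation only modulo terms that are negligible for random covariates (Section \ref{sec:discard}). The lower bound is a quantitative form of the dimension count for cubature rules and designs \cite{DGS,Dil}.

Section \ref{sec:concepts} introduces the model and two graph parameters. Section \ref{sec:lower} gives the lower bound for sampling. Section \ref{sec:main} derives the algorithm and its rate, and Section \ref{sec:disc} lists open questions. Proofs are given in full in the appendices.

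\section{Some Concepts and Notation}\label{sec:concepts}

\subsection{Bayesian logistic regression}

Let $\sigma(t)=(1+e^{-t})^{-1}$, fix $\alpha>0$, let $2\le d\le m$, and put $h=d/m$.

\begin{assumption}[Model]
The parameter $\theta^\circ\sim\mathcal N(0,\alpha I/d)$ and the covariates $z_0,\dots,z_m\sim\mathcal N(0,I)$ in $\mathbb R^d$ are independent. Given these, $y_1,\dots,y_m\in\{0,1\}$ are independent with $\Pr(y_i=1)=\sigma(z_i\cdot\theta^\circ)$.
\end{assumption}

This assumption holds throughout. The scaling keeps the linear predictors of order one. The data are $\mathcal D=(z_i,y_i)_{1\le i\le m}$, the design matrix $Z$ has rows $z_1,\dots,z_m$, and $z_0$ is a test covariate. The posterior is $\pi\propto e^{-V}$, where
\[
V(\theta)=\sum_{i=1}^m\bigl[\log(1+e^{z_i\cdot\theta})-y_i\,z_i\cdot\theta\bigr]+\frac{d}{2\alpha}|\theta|^2 .
\]
From $\int\theta\cdot\nabla V\,\dd\pi=d$ and $(\sigma(t)-y)t\ge-1$ we obtain, for all data,
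\begin{equation}\label{eq:second}
\int|\theta|^2\,\dd\pi\le2\alpha m .
\end{equation}
We wish to compute the posterior mean $\bar\theta$ and
\[
I_g=\int g(z_0\cdot\theta)\,\pi(\dd\theta),\qquad\text{where}\quad \sup_t|g^{(k)}(t)|\le k!\quad\text{for all }k\ge1 .
\]
We call such $g$ admissible. The identity is admissible. So is $\sigma$, by Cauchy's estimate, since $|\sigma|\le1$ on the strip $|\operatorname{Im}t|\le1$. The quantity $I_\sigma$ is the predictive probability.

The MSE is averaged over $\mathcal D$, $z_0$ and the randomness of the method. We count operations in exact real arithmetic. Evaluating a square root, a derivative of $\sigma$ or $g$, or one of the two univariate functions in \eqref{eq:lambda} counts as one operation. We write $|\cdot|$ for the Euclidean norm of vectors and tensors and $\|Z\|$ for the operator norm. Positive constants $c,C$ may change from line to line. They depend only on $\alpha$, and in Section \ref{sec:lower} and Appendix \ref{app:lower} also on $j$.

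\subsection{Treewidth and cycle rank}

To eliminate a vertex of a graph is to join its neighbours to each other and remove it. The treewidth is the least $W$ for which the vertices can be eliminated in some order so that each has at most $W$ neighbours at its turn. Consider a sum over variables with at most $m$ values each, one for each of the $k$ vertices of a graph of treewidth $W$, of a product of factors attached to the vertices and edges. Summing out the variables in elimination order evaluates it in $O(k^Cm^{W+1})$ operations.

The cycle rank $\cyc(H)$ of a multigraph $H$ is its number of edges, minus its number of vertices, plus its number of components. Let $\ell(W)$ be the least cycle rank of a multigraph of treewidth at least $W$.

\begin{Lemma}[Treewidth forces cycles]\label{lem:graph}
For $W\ge2$ we have $\ell(W)\ge2W-3$. For every $\eta>0$ there is $C_\eta$ such that $W\le(\frac13+\eta)\ell(W)+C_\eta$ for all $W\ge2$.
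\end{Lemma}
\begin{proof}
See Appendix \ref{app:graph}.
\end{proof}

\section{The Limits of Quasi-MCMC in High Dimensions}\label{sec:lower}

\subsection{Sampling estimators}

\begin{definition}
A sampling estimator of $I_\sigma$ with $n$ points has the form
\[
\hat I=\sum_{a=1}^n w_a\,\sigma(z_0\cdot\theta_a),
\]
where the points $\theta_a\in\mathbb R^d$ and the weights $w_a\in\mathbb R$ are measurable functions of $\mathcal D$ and of random inputs independent of $(\mathcal D,z_0)$.
\end{definition}

The estimators of \cite{SC} with $L$ iterations and $N$ proposals are of this form, with $n=LN+1$. This is so for any driving sequence, and for dependent or adaptive proposals, as long as they are not tuned to $z_0$. The definition also allows negative weights, and places no limit on the effort spent in constructing the sample. Some restriction on the use of $z_0$ is necessary, since a single well-chosen point reproduces $I_\sigma$ for one given $z_0$.

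\subsection{A lower bound}

A set of $n$ points has a moment matrix of rank at most $n$. The following lemma shows that the moment matrix of the posterior is far from having low rank.

\begin{Lemma}[Posterior moment matrix]\label{lem:moment}
Let $j\ge1$. If $\|Z\|\le3\sqrt m$, then every symmetric tensor $P$ of order $j$ satisfies
\[
\int\langle P,\theta^{\otimes j}\rangle^2\,\pi(\dd\theta)\ge c\,m^{-j}|P|^2 .
\]
\end{Lemma}

\begin{theorem}[Lower bound for sampling]\label{thm:lower}
Let $j\ge1$, $d\ge C$ and $d\le m\le d^2$. Every sampling estimator with $n\le d^j/(2\,j!)$ points satisfies
\[
\E(\hat I-I_\sigma)^2\ge c\,(d/m^2)^j .
\]
\end{theorem}
\begin{proof}
Both statements are proven in Appendix \ref{app:lower}.
\end{proof}

\begin{corollary}\label{cor:lower}
Fix $1\le\gamma<2$ and $L>0$, and let $m=d^{\gamma+o(1)}$ and $\varepsilon=d^{-L}$. For large $d$, a sampling estimator with MSE at most $\varepsilon^2$ needs $n=\Omega\bigl(d^{-1}\varepsilon^{-2/(2\gamma-1)}\bigr)$ points.
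\end{corollary}
\begin{proof}
Let $j$ be the largest integer with $j(2\gamma-1)<2L$. If $j=0$ there is nothing to prove. Otherwise $c(d/m^2)^j>\varepsilon^2$ for large $d$, so that $n>d^j/(2\,j!)$, and $j\ge2L/(2\gamma-1)-1$.
\end{proof}

\section{Integrating out the Driving Noise}\label{sec:main}

The weights in \cite{SC} average exactly over the random numbers that select a proposal. We now average exactly over all the random numbers that drive a Langevin diffusion.

\subsection{Derivation}

\subsubsection{A reference point from one posterior draw}

If $\theta'$ is drawn from $\pi$, then $(\theta',\mathcal D,z_0)$ has the same law as $(\theta^\circ,\mathcal D,z_0)$. Since $I_g$ depends only on $(\mathcal D,z_0)$, an algorithm that uses $\theta'$ has the same MSE as if it were given $\theta^\circ$. We therefore describe it in terms of $\theta^\circ$.

Until Section \ref{sec:alg} we fix $\Lambda\ge2$ and an integer $2\le K\le\Lambda$, and condition on a value of $\theta^\circ$ with $\rho=|\theta^\circ|\le\Lambda$. The norms $\|\cdot\|_p$ refer to all remaining randomness. After a reflection of $\mathbb R^d$ we may assume $\theta^\circ=\rho e_1$. The observations are then independent, and $y_i$ depends on $z_i$ only through $t_i=\rho z_{i1}$. With $\zeta\sim\mathcal N(0,1)$, let
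\begin{equation}\label{eq:lambda}
\lambda_1(\rho)=\E[\sigma'(\rho\zeta)\zeta^2],\qquad\lambda_2(\rho)=\E[\sigma'(\rho\zeta)].
\end{equation}
Both are at most $1/4$, and restricting to $|\zeta|\le1/\Lambda$ shows that both are at least $c\Lambda^{-3}$. The Fisher information is $\mathcal I=\operatorname{diag}(\lambda_1,\lambda_2,\dots,\lambda_2)$. Put
\[
M=\mathcal I+\frac h\alpha I,\qquad D=M^{-1}\mathcal I,\qquad x_i=M^{-1/2}z_i,\qquad b=-\frac h\alpha M^{-1/2}\theta^\circ .
\]
The matrix $D=\E[\sigma'(t_i)x_ix_i^T]$ is diagonal, with entries $D_\mu\in[0,1]$. The $x_{i\mu}$ are independent centred Gaussians of variance at most $C\Lambda^3$, and $b=b_1e_1$ with $|b_1|\le\Lambda^Ch$.

\subsubsection{Expanding the diffusion in trees}

In the coordinates $\delta=M^{1/2}(\theta-\theta^\circ)$, the posterior is invariant for
\begin{equation}\label{eq:sde}
\dd\delta_t=-U(\delta_t)\,\dd t+\sqrt{2/m}\,\dd B_t ,
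\end{equation}
where $B$ is a two-sided Brownian motion and $U=\nabla_\delta V/m$, that is,
\begin{equation}\label{eq:drift}
-U(\delta)=b-\delta+D\delta+\frac1m\sum_{i=1}^m x_i\bigl[y_i-\sigma(t_i+x_i\cdot\delta)\bigr].
\end{equation}
For $i,k\ge1$ put $a_{i,0}=y_i-\sigma(t_i)$, $a_{i,k}=-\sigma^{(k)}(t_i)/k!$ and $a_{0,k}=g^{(k)}(t_0)/k!$. All these have modulus at most one. For $i\ge1$ and $k\ge0$ define multilinear maps
\[
T_{i,k}(v_1,\dots,v_k)=a_{i,k}\,x_i\prod_{l=1}^k(x_i\cdot v_l)+\mathbf 1_{k=1}Dv_1 .
\]
The choice of reference point and of $D$ ensures that
\begin{equation}\label{eq:centred}
\E\,T_{i,0}=0,\qquad\E\,T_{i,1}=0 .
\end{equation}

A tree is either a noise leaf $\bullet$, or a data node with an ordered list of $k\ge0$ subtrees, written $[\tau_1,\dots,\tau_k]$. Its size $|\tau|$ counts nodes of both kinds, and there are at most $8^j$ trees of size $j$. Define stationary processes by
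\begin{align*}
\delta^\bullet_t&=b+\sqrt{2/m}\int_{-\infty}^te^{-(t-s)}\,\dd B_s,\\
\delta^{[\tau_1,\dots,\tau_k]}_t&=\int_{-\infty}^te^{-(t-s)}\,\frac1m\sum_{i=1}^mT_{i,k}(\delta_s^{\tau_1},\dots,\delta_s^{\tau_k})\,\dd s .
\end{align*}
The first is Gaussian, with mean $b$ and covariance $e^{-|t-s|}I/m$.

\begin{Lemma}[Size of the trees]\label{lem:tree}
There is $C$ such that, with $\kappa=\Lambda^Ch^{1/4}$,
\[
\sum_{|\tau|=j}\|x_r\cdot\delta^\tau_t\|_{4K}\le\kappa^j\qquad\text{for }0\le r\le m,\quad1\le j\le K .
\]
\end{Lemma}

Writing $\E_B$ for the expectation over $B$ alone, we define
\begin{equation}\label{eq:PK}
P_K=g(t_0)+\sum_{k=1}^{K-1}a_{0,k}\sum_{|\tau_1|+\dots+|\tau_k|<K}\E_B\prod_{l=1}^k\bigl(x_0\cdot\delta_0^{\tau_l}\bigr).
\end{equation}

\begin{Lemma}[Truncation error]\label{lem:trunc}
If $\kappa\le1/4$, then $\|I_g-P_K\|_2\le\Lambda^Cm\,(2\kappa)^K$.
\end{Lemma}
\begin{proof}
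The two lemmas are proven in Appendices \ref{app:tree} and \ref{app:trunc}.
\end{proof}

\subsubsection{Diagrams}

The expectation in \eqref{eq:PK} joins noise leaves in pairs, and so turns trees into graphs. A diagram $G$ is a connected multigraph, loops allowed, with nodes $\mathcal V$, edges $\mathcal E$ and a root. Its nodes carry integers $k_v,j_v$ and its edges integers $l_e$, all between $0$ and $K$, with $k_v\ge1$ at the root. We require $|\mathcal V|\le K$ and $|\mathcal E|+\sum_vj_v\le K$.

A labelling $\phi$ gives the root the label $0$, every other node a label in $\{1,\dots,m\}$, and every edge a colour in $\{1,\dots,d\}$. We put $\val(G)=\sum_\phi F_G(\phi)$, where
\[
F_G(\phi)=m^{-|\mathcal E|}\prod_{v\in\mathcal V}a_{\phi(v),k_v}\,x_{\phi(v),1}^{\,j_v}\prod_{e=uv\in\mathcal E}D_{\phi(e)}^{\,l_e}\,x_{\phi(u),\phi(e)}\,x_{\phi(v),\phi(e)} .
\]

\begin{Lemma}[Diagram representation]\label{lem:diagram}
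We have $P_K=g(t_0)+\sum_G\omega_G\val(G)$, where the sum is over a list of at most $\Lambda^{CK}$ diagrams and $|\omega_G|\le\Lambda^{CK}$. The list and the coefficients do not depend on $(\mathcal D,z_0)$, and can be computed in $\Lambda^{CK}$ operations.
\end{Lemma}
\begin{proof}
See Appendix \ref{app:diagram}.
\end{proof}

\subsection{Discarding the expensive terms}\label{sec:discard}

A diagram of large treewidth is expensive to evaluate. It cannot simply be dropped, since labellings with many repetitions fold it onto a small graph and contribute substantially. We therefore sort the labellings by their repetitions.

Fix $G$. Consider the partitions $\pp$ of $\mathcal V\cup\mathcal E$ in which the root is alone and no block contains both a node and an edge. Write $\qq\le\pp$ if $\qq$ is finer than or equal to $\pp$. Let $\Gamma_\pp$ be the simple bipartite graph on the blocks of $\pp$, in which a block of nodes and a block of edges are adjacent if they contain an incident pair.

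Let $\val_\pp$ be the sum of $F_G(\phi)$ over the labellings that are constant on each block. Let $\inj_\pp$ be the sum over those which, in addition, give different values to different blocks of the same kind. Then
\begin{equation}\label{eq:zeta}
\val(G)=\sum_\pp\inj_\pp,\qquad\val_\qq=\sum_{\pp\ge\qq}\inj_\pp .
\end{equation}

For $W\ge2$ let $\mathcal P_W$ be the set of $\pp$ for which $\Gamma_\pp$ has treewidth at most $W$. We will see that $\inj_\pp$ is negligible for $\pp\notin\mathcal P_W$. For $\pp\in\mathcal P_W$ the sum $\val_\pp$ is cheap, although $\inj_\pp$ need not be. Define recursively, for $\pp\in\mathcal P_W$,
\begin{equation}\label{eq:beta}
\beta_\pp=1-\sum_{\qq\in\mathcal P_W,\ \qq<\pp}\beta_\qq,\qquad\text{and put}\qquad\val^W(G)=\sum_{\qq\in\mathcal P_W}\beta_\qq\val_\qq .
\end{equation}
This combination consists of cheap sums only, and by \eqref{eq:zeta} it counts every $\inj_\pp$ with $\pp\in\mathcal P_W$ exactly once.

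\begin{Lemma}[Reduction to small treewidth]\label{lem:discard}
The value $\val^W(G)$ can be computed in $\Lambda^{CK}m^{W+1}$ operations, and
\[
\|\val(G)-\val^W(G)\|_2\le\Lambda^{CK}m^{-\ell(W)/2}.
\]
\end{Lemma}
\begin{proof}
See Appendix \ref{app:discard}.
\end{proof}

\subsection{Algorithm description}\label{sec:alg}

The resulting method is Algorithm \ref{alg}. By \eqref{eq:second}, the interval in its last line always contains $I_g$.

\begin{algorithm}[h]
\KwIn{Data $\mathcal D$, test covariate $z_0$, admissible $g$, parameters $\Lambda,K,W$}
Run MCMC to obtain one posterior draw $\theta'$. If $|\theta'|>\Lambda$, return $g(0)$\;
Reflect all covariates so that $\theta'=\rho e_1$. Compute $M,D,b,x_i,a_{i,k}$ with $\theta'$ in place of $\theta^\circ$\;
List the diagrams $G$ and the coefficients $\omega_G$ of Lemma \ref{lem:diagram}\;
For each $G$, compute $\val_\qq$ for all $\qq\in\mathcal P_W$ by elimination, and form $\val^W(G)$\;
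Return the point of $\bigl[g(0)-|z_0|\sqrt{2\alpha m},\ g(0)+|z_0|\sqrt{2\alpha m}\bigr]$ nearest to $g(t_0)+\sum_G\omega_G\val^W(G)$\;
\caption{Posterior expectation from one MCMC draw}\label{alg}
\end{algorithm}

We require the draw in line 1 to be independent of $z_0$ and within total variation distance $\varepsilon^2/(32\alpha m^2)$ of $\pi$. The potential $V$ is strongly convex, with condition number at most $1+\alpha\|Z\|^2/(4d)$. The Metropolis-adjusted Langevin algorithm, started from a Gaussian near the mode, reaches any total variation accuracy in a number of steps polynomial in the dimension, the condition number and the logarithm of the inverse accuracy \cite{DCWY}. The expected cost of line 1 is therefore polynomial in $m$ and $\log(1/\varepsilon)$.

\subsection{Convergence rate}

\begin{theorem}[Main theorem]\label{thm:main}
For every $\alpha>0$ and $\eta\in(0,1)$ there is a constant $A$ with the following property. Let $0<\varepsilon\le1/10$ and
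\begin{equation}\label{eq:regime}
m\ge d\,\log^A(m/\varepsilon).
\end{equation}
Then, for suitable $\Lambda,K,W$ and every admissible $g$, the output $\h I$ of Algorithm \ref{alg} satisfies $\E(\hat I-I_g)^2\le\varepsilon^2$. Apart from the posterior draw, the algorithm uses at most
\[
\min\bigl\{m^{7/2}\varepsilon^{-1},\ m^{A}\varepsilon^{-2/3}\bigr\}\,(m/\varepsilon)^{\eta}
\]
operations. With $O(d)$ times as many operations one obtains $\hat\theta$ with $\E|\hat\theta-\bar\theta|^2\le\varepsilon^2$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}, where the parameters are specified.
\end{proof}

The first term in the minimum gives nearly the rate $n^{-2}$, with an explicit polynomial factor. The second gives nearly $n^{-3}$. If $m\ge d^\gamma$ for some $\gamma>1$, then \eqref{eq:regime} allows $\log(1/\varepsilon)$ to grow like a small power of $d$.

\begin{corollary}[Separation from sampling]
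Fix $1\le\gamma<2$, $L>0$ and $\eta\in(0,1)$. Let $\varepsilon=d^{-L}$, and let $m=d^{\gamma+o(1)}$ satisfy \eqref{eq:regime}. To compute $I_\sigma$ with MSE $\varepsilon^2$ for large $d$, every sampling estimator needs $\Omega(d^{-1}\varepsilon^{-2/(2\gamma-1)})$ points, whereas Algorithm \ref{alg} has expected total cost at most $d^{A'}\varepsilon^{-2/3-\eta}$. Here $A'$ depends only on $\alpha$ and $\eta$.
\end{corollary}
\begin{proof}
Combine Corollary \ref{cor:lower}, Theorem \ref{thm:main} and the cost of line 1.
\end{proof}

For small $\eta$ the two exponents of $1/\varepsilon$ differ for every $\gamma<2$. At $\gamma=1$ they are $2$ and $2/3+\eta$.

\subsection{Intuition for the rate}

The following is only a heuristic. When $m$ is close to $d$, each further independent cycle makes a term smaller by a factor $d^{-1/2}$. A cycle is created by pairing two noise leaves. To integrate two more degrees of the noise exactly, a point set must grow by a factor $d$. Paying $d$ to gain $d^{-1/2}$ is just the Monte Carlo rate. Elimination deals with about three further cycles for each factor $d$ in cost, which triples the exponent.

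\section{Discussion and Conclusions}\label{sec:disc}

\subsection{Contributions}

For the logistic regression benchmark of \cite{SC} with Gaussian covariates, we have shown that better driving sequences cannot carry the rate $n^{-2}$ to the regime $m=d^\gamma$, $\gamma<3/2$. The obstruction lies in representing the posterior by points. Without that representation, nearly $n^{-3}$ is attainable at polynomial cost in the dimension, down to a polylogarithmic number of observations per parameter.

\subsection{Further research directions}

Theorem \ref{thm:lower} includes the case of bounded $m/d$, but Theorem \ref{thm:main} does not. There the trees are no longer small, and would have to be resummed. Our upper bound also relies on Gaussian covariates and a well-specified model, and it is an average over the data. We do not know whether it holds for general designs.

We do not claim that the exponent $2/3$ is optimal. It is four times the constant $1/6$ in the treewidth bound for cubic graphs used in Appendix \ref{app:graph}, and would improve with that constant. Finally, we have not implemented the algorithm. It would be interesting to know whether small values of $K$ and $W$ are useful at moderate accuracy.

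\appendix

\section{Proof of Lemma \ref{lem:graph}}\label{app:graph}

Forests have treewidth at most one, so $\ell(2)=1$. Let $W\ge3$. Among the multigraphs of treewidth at least $W$ and cycle rank $\ell(W)$, take $H$ with the fewest vertices and edges in total. It is connected and simple. Its minimum degree is at least three, since eliminating a vertex of degree at most two does not increase the cycle rank and leaves the treewidth at least $W$.

Delete from $H$ a leaf of a spanning tree. The graph stays connected, so its cycle rank drops by at least two, while its treewidth drops by at most one. Hence $\ell(W)\ge\ell(W-1)+2$, which gives the first claim.

For the second, replace each vertex of $H$ of degree $k$ by a path of $k-2$ vertices of degree three. The result is a cubic graph on $2\ell(W)-2$ vertices with $H$ as a minor, so its treewidth is at least $W$. By \cite{FH}, for every $\eta>0$, each cubic graph on a sufficiently large number $k$ of vertices has pathwidth at most $(1/6+\eta/2)k$. Treewidth is at most pathwidth, and the claim follows. \qed

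\section{Proofs for the lower bound, Section \ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma \ref{lem:moment}}

In this proof $\|\cdot\|_\pi$ is the norm of $L^2(\pi)$. For $r\ge1$ and $v\in\mathbb R^d$,
\[
\sum_\mu v_\mu\nabla^r\partial_\mu V=\sum_{i=1}^m\sigma^{(r)}(z_i\cdot\theta)(z_i\cdot v)\,z_i^{\otimes r}+\mathbf 1_{r=1}\frac d\alpha v .
\]
The Gram matrix of the $z_i^{\otimes r}$ is the $r$th Hadamard power of $ZZ^T$, whose norm is at most $\|Z\|^{2r}$. Hence
\begin{equation}\label{eq:flat}
\Bigl|\sum_\mu v_\mu\otimes\nabla^r\partial_\mu V\Bigr|\le C\,m^{(r+1)/2}|v|,\qquad1\le r\le j .
\end{equation}
Being an operator norm bound, this also holds when the $v_\mu$ are tensors.

The adjoint of $\partial_\mu$ in $L^2(\pi)$ is $\partial_\mu^*=(\partial_\mu V)-\partial_\mu$. Let $Y=(Y_\mu)$ be a smooth tensor field whose derivatives grow at most polynomially, and put $\nabla^*Y=\sum_\mu\partial_\mu^*Y_\mu$. From $[\partial_\nu,\partial^*_\mu]=\partial_\mu\partial_\nu V$ we get
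\[
\|\nabla^*Y\|_\pi^2=\sum_{\mu,\nu}\int\bigl(\partial_\mu\partial_\nu V\,\langle Y_\mu,Y_\nu\rangle+\langle\partial_\nu Y_\mu,\partial_\mu Y_\nu\rangle\bigr)\dd\pi\le Cm\|Y\|_\pi^2+\|\nabla Y\|_\pi^2 .
\]
With the Leibniz rule and \eqref{eq:flat}, this gives for $0\le k<j$
\[
\|\nabla^k\nabla^*Y\|_\pi\le\|\nabla^{k+1}Y\|_\pi+C\sum_{r=0}^km^{(r+1)/2}\|\nabla^{k-r}Y\|_\pi .
\]
Thus $N_k(Y)=\max_{0\le l\le k}m^{-l/2}\|\nabla^lY\|_\pi$ satisfies $N_k(\nabla^*Y)\le C\sqrt m\,N_{k+1}(Y)$. Apply $\nabla^*$ in turn to the $j$ indices of the constant field $P$. As $N_j(P)=|P|$, we obtain $\|(\nabla^*)^jP\|_\pi\le Cm^{j/2}|P|$.

The polynomial $p(\theta)=\langle P,\theta^{\otimes j}\rangle$ has $\nabla^jp=j!\,P$. Therefore
\[
j!\,|P|^2=\int p\,(\nabla^*)^jP\,\dd\pi\le Cm^{j/2}|P|\,\|p\|_\pi ,
\]
which is the claim. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{Typical data.} Let $v=m^{-1}\sum_{i\ge1}(y_i-\frac12)z_i$ and $t=z_1\cdot\theta^\circ$. We have $\E t^2=\alpha$ and $\E t^4\le6\alpha^2$, and $(\sigma(t)-\frac12)t$ is non-negative and increasing in $|t|$. Hence
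\[
\E[\bar\theta\cdot v]=\E[\theta^\circ\cdot v]=\E[(\sigma(t)-\tfrac12)t]\ge c .
\]
The standard bound $\Pr(\|Z\|>2\sqrt m+s)\le e^{-s^2/2}$ gives $\E|v|^2\le\E\|Z\|^2/(4m)\le C$, so that $\E|\bar\theta|^2\ge c$. Also $\E|\bar\theta|^4\le\E|\theta^\circ|^4\le2\alpha^2$. By the Paley--Zygmund and Markov inequalities there is a constant $r_0>0$ such that, for large $d$,
\[
\|Z\|\le3\sqrt m\quad\text{and}\quad r_0\le|\bar\theta|\le1/r_0
\]
hold with probability at least $c$. Fix such data, and fix the points and weights. It suffices to bound the error from below on average over $z_0$.

\emph{One Hermite component.} Let $f(z_0)=I_\sigma-\hat I$ and $\psi(\rho)=(-1)^j\E\,\sigma^{(2j+1)}(\rho\zeta)$, with $\zeta$ standard Gaussian. Bessel's inequality for Hermite polynomials gives
\begin{equation}\label{eq:bessel}
\E_{z_0}f^2\ge\frac{|\Theta|^2}{(2j+1)!},
\end{equation}
where
\[
\Theta=(-1)^j\,\E_{z_0}\nabla^{2j+1}f=\int\psi(|\theta|)\,\theta^{\otimes(2j+1)}\,\dd\pi-\sum_aw_a\psi(|\theta_a|)\,\theta_a^{\otimes(2j+1)} .
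\]
The logistic density $\sigma'$ has a positive and exponentially decaying characteristic function $\varphi$. By Fourier inversion, $\psi(\rho)$ is a positive multiple of $\int s^{2j}\varphi(s)e^{-\rho^2s^2/2}\,\dd s$. So $\psi$ is positive, bounded and decreasing on $[0,\infty)$.

\emph{A definite quadratic form.} Put $u=\bar\theta/|\bar\theta|$. For symmetric tensors $P$ of order $j$ let
\[
Q(P)=\int(u\cdot\theta)\,\psi(|\theta|)\,\langle P,\theta^{\otimes j}\rangle^2\,\dd\pi .
\]
Since $\nabla^2V\succeq(d/\alpha)I$, every $1$-Lipschitz function is sub-Gaussian under $\pi$ with variance proxy $\alpha/d$, and $\int|\theta-\bar\theta|^2\dd\pi\le\alpha$; see \cite{BGL}. It follows that the moments of $|\theta|$ up to order $4j+2$ are at most $C$, and that the set
\[
\{u\cdot\theta\ge r_0/2,\ |\theta|\le1/r_0+\sqrt\alpha+1\}
\]
has probability at least $1-2e^{-cd}$. On this set $(u\cdot\theta)\psi(|\theta|)\ge c$. We bound the integral over its complement by the Cauchy--Schwarz inequality. With Lemma \ref{lem:moment} and $m\le d^2$, this gives for large $d$
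\[
Q(P)\ge c\int\langle P,\theta^{\otimes j}\rangle^2\dd\pi-Ce^{-cd}|P|^2\ge c\,m^{-j}|P|^2 .
\]

\emph{Counting dimensions.} The symmetric tensors of order $j$ form a space of dimension at least $d^j/j!$. So there are $k\ge d^j/(2\,j!)$ orthonormal ones, $P_1,\dots,P_k$, that are orthogonal to all the $\theta_a^{\otimes j}$. The tensors $u\otimes P_l\otimes P_l$ are orthonormal, and $\langle\Theta,u\otimes P_l\otimes P_l\rangle=Q(P_l)$. Hence $|\Theta|^2\ge c\,d^jm^{-2j}$, and \eqref{eq:bessel} completes the proof. \qed

\section{Proofs for the expansion, Section \ref{sec:main}}

\subsection{Counting labellings}\label{app:count}

We use three elementary facts. First, H\"older's inequality shows that, for any indices,
\begin{equation}\label{eq:holder}
\E\prod_{l=1}^k(1+|x_{i_l\mu_l}|)\le(C\Lambda^{3/2}\sqrt k)^k .
\end{equation}
Second, for $\mu\ge2$, changing the sign of $x_{i\mu}$ preserves the joint law of all variables and leaves every $a_{i,k}$ unchanged.

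Third, call the pattern of a labelling the record of which nodes share a label, which edges share a colour, and which edges have colour $1$. A graph with a root, at most $k$ other nodes and at most $k$ edges has at most $(k+1)^{2k}$ patterns. A pattern with $S$ labels other than that of the root, and $\nu$ colours other than $1$, belongs to at most $m^Sd^\nu$ labellings.

\begin{Lemma}\label{lem:count}
Let $H$ be a connected multigraph with $S+1$ vertices and $E$ coloured edges. Suppose that $\nu$ colours other than $1$ occur, and that each of them has an even number of edge ends at every vertex. Form $H^*$ by keeping the edges of colour $1$, and replacing the edges of each other colour by a new vertex joined once to every vertex that they touch. Then $E-S-\nu\ge\cyc(H^*)\ge0$.
\end{Lemma}
\begin{proof}
A colour other than $1$ with $k$ edges has $2k$ ends, and at least two at each vertex that it touches. It therefore touches at most $k$ vertices. So $H^*$ has at most $E$ edges. It is connected and has $S+1+\nu$ vertices.
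\end{proof}

\subsection{Proof of Lemma \ref{lem:tree}}\label{app:tree}

Let $|\tau|\le K$, $p=4K$ and $N=p|\tau|$, so that $N\le4\Lambda^2$. Unrolling the definition writes $x_r\cdot\delta_t^\tau$ as an average, over independent exponential delays at the data nodes, of an expression $Y$ in which the noise leaves are evaluated at fixed times. By Minkowski's inequality it suffices to bound $\E Y^p$ for fixed times.

Attach $p$ copies of $\tau$ to a root with label $r$. Expand in coordinates, so that each data node has a label $i$ and each edge has a colour $\mu$. A data node contributes $1/m$ times an entry of $T_{i,k}$, and each edge at the root contributes $x_{r\mu}$.

Take the expectation over $B$ by Wick's formula. This gives at most $N^N$ terms, one for each partial pairing of the noise leaves. A pair fuses two edges into one edge of a single colour, and contributes a factor at most $1/m$. An unpaired leaf contributes $b_1$ and forces the colour $1$ on its edge, which we then no longer count as an edge.

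Fix a term with $q$ pairs, $f$ unpaired leaves and $n_1$ data nodes, so that $N=n_1+2q+f$. The graph is connected and has $E=n_1+q$ edges, and the prefactor is at most $m^{-E}|b_1|^f$. Let $n_2$ be the number of data nodes with at least two children. A tree has fewer such nodes than childless nodes, so $n_2\le N/2$.

Consider a labelling whose term has non-zero expectation over the observations and $z_0$, and identify nodes with equal labels. Changing the sign of $x_{i\mu}$, $\mu\ge2$, multiplies an entry of $T_{i,k}$ by $-1$ for each of its indices equal to $\mu$. For $k=1$ this uses that $D$ is diagonal. So Lemma \ref{lem:count} applies, and $\nu\le E-S$.

Further, by \eqref{eq:centred} and independence, no label other than $r$ is carried only by a single node with at most one child. Hence $S\le n_2+(n_1-n_2)/2$. It follows that
\[
E-S+f\ge\frac{n_1-n_2}2+\frac{2q+f}2=\frac{N-n_2}2\ge\frac N4 .
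\]

An entry of $T_{i,k}$ with indices $\mu_0,\dots,\mu_k$ has modulus at most $\prod_l(1+|x_{i\mu_l}|)$. By \eqref{eq:holder}, each pattern therefore contributes at most
\[
\Lambda^{CN}m^{S-E}d^\nu h^f\le\Lambda^{CN}h^{E-S+f}\le\Lambda^{CN}h^{N/4}.
\]
There are at most $\Lambda^{CN}$ pairings and patterns, so $\|Y\|_p\le(\Lambda^Ch^{1/4})^{|\tau|}$. Summing over at most $8^j$ trees only changes $C$. \qed

\subsection{Proof of Lemma \ref{lem:trunc}}\label{app:trunc}

Let $\tilde\delta_t=\sum_{|\tau|\le K}\delta_t^\tau$. For admissible $f$ and $0\le i\le m$ put
\[
r_i(f)=f(t_i+x_i\cdot\tilde\delta_t)-f(t_i)-\sum_{k=1}^{K-1}\frac{f^{(k)}(t_i)}{k!}\sum_{|\tau_1|+\dots+|\tau_k|<K}\ \prod_{l=1}^k(x_i\cdot\delta_t^{\tau_l}).
\]
This is the sum of a Taylor remainder, of modulus at most $|x_i\cdot\tilde\delta_t|^K$, and of the omitted products of fewer than $K$ trees with total size $j\ge K$. There are at most $2^j$ ways to write $j$ as an ordered sum. Lemma \ref{lem:tree}, H\"older's inequality and $\kappa\le1/4$ give
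\begin{equation}\label{eq:rem}
\|r_i(f)\|_4\le(2\kappa)^K+\sum_{j\ge K}(2\kappa)^j\le3(2\kappa)^K .
\end{equation}

Differentiating the definition of the $\delta^\tau$ and comparing with \eqref{eq:drift}, we find
\[
\dd\tilde\delta_t=\bigl(-U(\tilde\delta_t)+R_t\bigr)\dd t+\sqrt{2/m}\,\dd B_t,\qquad
R_t=\frac1m\sum_{i=1}^mx_i\,r_i(\sigma)-D\sum_{|\tau|=K}\delta_t^\tau .
\]
The vector $x_0$ is independent of $\delta^\tau_t$ and has covariance $M^{-1}\succeq cI$, so $\|\delta_t^\tau\|_2\le C\|x_0\cdot\delta_t^\tau\|_2$. Together with \eqref{eq:rem}, this gives $\|R_t\|_2\le\Lambda^C\sqrt d\,(2\kappa)^K$.

Let $(\delta_t)_{t\ge0}$ solve \eqref{eq:sde}, started from a posterior draw that is independent of $(B,z_0)$ given $\mathcal D$. The noise cancels in $\Delta_t=\tilde\delta_t-\delta_t$, and $\nabla U\succeq(h/\alpha)M^{-1}\succeq chI$. Hence
\[
\frac{\dd}{\dd t}|\Delta_t|^2\le-ch|\Delta_t|^2+\frac{|R_t|^2}{ch}.
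\]
By \eqref{eq:second}, $\|\Delta_0\|_2$ is finite. So $\limsup_{t\to\infty}\|\Delta_t\|_2\le\Lambda^Ch^{-1}\sqrt d\,(2\kappa)^K$.

Given $\mathcal D$, the process $\tilde\delta$ is stationary and $\delta_t$ has the posterior law for every $t$. As $g$ is $1$-Lipschitz and $x_0$ is independent of $\Delta_t$,
\[
\bigl\|I_g-\E_B\,g(t_0+x_0\cdot\tilde\delta_0)\bigr\|_2\le\|x_0\|_2\limsup_{t\to\infty}\|\Delta_t\|_2\le\Lambda^Cm\,(2\kappa)^K .
\]
Finally, $\E_B\,g(t_0+x_0\cdot\tilde\delta_0)-P_K=\E_B\,r_0(g)$, which is bounded by \eqref{eq:rem}. \qed

\subsection{Proof of Lemma \ref{lem:diagram}}\label{app:diagram}

In a term of \eqref{eq:PK}, attach $\tau_1,\dots,\tau_k$ to a root. Split each $T_{i,1}$ into its two summands, and apply Wick's formula to the noise leaves. There are at most $C^KK^K$ choices of trees, summands and pairings.

Where the summand $D$ is chosen, the average over the label equals one. That node disappears, and its two edges merge with an extra factor $D_\mu$. Each other data node keeps one edge towards the root and a factor $1/m$. Each pair of leaves gives one edge and a factor $1/m$. Each unpaired leaf gives a factor $b_1D_1^lx_{i1}$ for some $l\ge0$, where $i$ is the label of its nearest remaining ancestor.

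The term is thus $\omega_G\val(G)$ for a diagram $G$. Here $\omega_G$ is a product of powers of $b_1$ and $D_1$ and of a time factor in $[0,1]$, namely the expectation over the exponential delays of the product of $e^{-|s-s'|}$ over the paired leaves.

To compute the time factor, split its integral according to the order of the times of the data nodes. There are at most $K!$ orders. For each feasible one, the integrand is $\exp(-\sum_ln_ls_l)$ in the gaps $s_l$ between successive times, with explicit positive integers $n_l$. Its integral is $\prod_ln_l^{-1}$. \qed

\subsection{Proof of Lemma \ref{lem:discard}}\label{app:discard}

\emph{Cost.} The set $\mathcal V\cup\mathcal E$ has at most $2K$ elements, and so at most $(2K)^{2K}$ partitions. Trying all elimination orders finds $\mathcal P_W$, with an optimal order for each member, in $\Lambda^{CK}$ operations. The same bound covers the recursion \eqref{eq:beta}. Each $\val_\qq$ is a sum over one variable per block, with at most $m$ values, of a product of factors attached to the vertices and edges of $\Gamma_\qq$. For $\qq\in\mathcal P_W$ it therefore costs $O(K^Cm^{W+1})$.

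\emph{Reduction.} By \eqref{eq:zeta} and \eqref{eq:beta},
\[
\val(G)-\val^W(G)=\sum_{\pp\notin\mathcal P_W}\Bigl(1-\sum_{\qq\in\mathcal P_W,\ \qq\le\pp}\beta_\qq\Bigr)\inj_\pp .
\]
By induction, $|\beta_\qq|$ is at most the number of chains of partitions with largest element $\qq$. Every chain lies in a maximal one, which is described by fewer than $2K$ successive mergers of two blocks. Hence $|\beta_\qq|\le2^{2K}(2K)^{4K}\le\Lambda^{CK}$. It remains to show that
\begin{equation}\label{eq:inj}
\E\,\inj_\pp^2\le\Lambda^{CK}m^{-\ell(W)}\qquad\text{for }\pp\notin\mathcal P_W .
\end{equation}

\emph{Second moment.} Expand the square as a sum over pairs $(\phi,\phi')$ of labellings counted in $\inj_\pp$. Take two copies of $G$, labelled by $\phi$ and $\phi'$, and identify nodes with equal labels. The resulting multigraph $H$ has $E=2|\mathcal E|$ edges. It is connected, since both roots have label $0$.

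If $\E F_G(\phi)F_G(\phi')\ne0$, then by sign symmetry $H$ satisfies the hypothesis of Lemma \ref{lem:count}. By \eqref{eq:holder}, all pairs with the same pattern together contribute at most
\[
\Lambda^{CK}m^{S-E}d^\nu\le\Lambda^{CK}m^{-(E-S-\nu)}\le\Lambda^{CK}m^{-\cyc(H^*)}.
\]
The labelling $\phi$ gives different values to different blocks of $\pp$ of the same kind. So $H^*$ contains a copy of $\Gamma_\pp$ with at most one vertex removed, namely the block of colour $1$. As $\Gamma_\pp$ has treewidth at least $W+1$, the treewidth of $H^*$ is at least $W$. Hence $\cyc(H^*)\ge\ell(W)$. Summing over at most $\Lambda^{CK}$ patterns proves \eqref{eq:inj}. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\emph{Parameters.} None of the constants $C$ above depends on $A$, which we now take large. Put $\Lambda=\log(m/\varepsilon)\ge2$. By \eqref{eq:regime} we have $h\le\Lambda^{-A}$ and $e^\Lambda\ge\Lambda^A$. In particular $\Lambda\ge A\log2$. Let
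\[
K=\Bigl\lceil\frac{10\Lambda}{A\log\Lambda}\Bigr\rceil .
\]
For large $A$ we have $10\le K\le\Lambda$ and $2\kappa\le\Lambda^{-A/5}\le1/2$. Consequently
\begin{equation}\label{eq:K}
(2\kappa)^K\le(\varepsilon/m)^2,\qquad\Lambda^K\le(m/\varepsilon)^{11/A}.
\end{equation}
Let $W\ge2$ be any integer with
\begin{equation}\label{eq:W}
\ell(W)\ge J,\qquad\text{where}\quad m^{J/2}=4\Lambda^{C_0K}/\varepsilon ,
\end{equation}
and where $C_0$ is large enough to absorb the factors $\Lambda^{CK}$ of Lemmas \ref{lem:diagram} and \ref{lem:discard}.

\emph{Error.} Suppose first that the posterior draw is exact, and condition on a value with $\rho\le\Lambda$. By Lemma \ref{lem:trunc} and \eqref{eq:K},
\[
\|I_g-P_K\|_2\le\Lambda^Ce^{-\Lambda}\varepsilon\le\varepsilon/4 .
\]
By \eqref{eq:W}, replacing every $\val(G)$ by $\val^W(G)$ changes $P_K$ by at most $\varepsilon/4$ in the same norm. The projection in line 5 does not increase the error. This case thus contributes at most $\varepsilon^2/4$ to the MSE.

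In all cases $(\hat I-I_g)^2\le8\alpha m|z_0|^2$. So an event independent of $z_0$ contributes at most $8\alpha m^2$ times its probability. From $\E e^{\rho^2/(4\alpha)}\le\sqrt2$ we get $\Pr(\rho>\Lambda)\le\sqrt2\,e^{-\Lambda^2/(4\alpha)}$, and this event contributes at most $\varepsilon^2/4$ for large $A$. The MCMC draw can be coupled to an exact draw so that the two differ with probability at most $\varepsilon^2/(32\alpha m^2)$. This adds at most $\varepsilon^2/4$, and the MSE is less than $\varepsilon^2$.

\emph{Cost.} Lines 2 to 5 take $\Lambda^{CK}m^{W+1}$ operations. By Lemma \ref{lem:graph}, both
\[
W=\Bigl\lceil\frac{J+3}2\Bigr\rceil\qquad\text{and}\qquad W=\Bigl\lceil\Bigl(\frac13+\frac\eta8\Bigr)J+C_{\eta/8}\Bigr\rceil
\]
satisfy \eqref{eq:W}, where we may assume $C_{\eta/8}\ge2$. The corresponding costs are at most
\[
\Lambda^{CK}m^{7/2}\varepsilon^{-1}\qquad\text{and}\qquad\Lambda^{CK}m^{C_{\eta/8}+2}\varepsilon^{-2/3-\eta/4}.
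\]
We take the smaller value of $W$. By \eqref{eq:K}, $\Lambda^{CK}\le(m/\varepsilon)^{\eta/2}$ for large $A$, and the stated bound follows.

\emph{The posterior mean.} Let $g$ be the identity. Only $k=1$ contributes to \eqref{eq:PK}, and the root is never merged with another node. So the value computed before the projection in line 5 is linear in $z_0$. Write it as $z_0\cdot\tilde\theta$, where $\tilde\theta$ does not depend on $z_0$. We obtain $\tilde\theta$ by taking for $z_0$ each of the $d$ coordinate vectors, with the same posterior draw.

Let $\hat\theta$ be the projection of $\tilde\theta$ onto the ball of radius $\sqrt{2\alpha m}$, which contains $\bar\theta$, and let $\hat\theta=0$ if $\rho>\Lambda$. Since $\E_{z_0}(z_0\cdot(\tilde\theta-\bar\theta))^2=|\tilde\theta-\bar\theta|^2$, the error estimates above give $\E|\hat\theta-\bar\theta|^2\le\varepsilon^2$. \qed

\end{document}
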